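# Sharp a priori estimates for the Neumann problem with exponential non-linearity and square integrable source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Neumann problem for $-\Delta y+y=f(y)+g$ in a bounded $C^3$ domain of $\mathbb R^N$, $N\ge3$, where $f$ is continuous and comparable with $e^y$. We prove that every solution with $\Delta y\in L^2$ satisfies $\|y\|_{H^1}\le C(1+\|g\|_{L^2})$. No stability, star-shapedness or upper bound on the dimension is assumed. If $g$ stays bounded in $(H^1)^*$, the Dirichlet energy grows at most logarithmically in $\|g\|_{L^2}$. For $W^{2,p}$ solutions with $g\in L^p$, $2\le p<N/2$, we bound $e^y$ in $L\log^sL$ with $s=N(p-1)/(N-2p)$. Examples with $f(y)=e^y$ show that the logarithm and this value of $s$ are optimal, and that $2$ is the least Lebesgue exponent giving an $H^1$ bound in all dimensions.

**MSC:** Primary 35B45; 35J61; secondary 35B44; 35J25; 49J20

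**Keywords:** a priori estimate; exponential non-linearity; Neumann problem; concentration; approximate solution

## 1 Introduction

The subject of this paper is the boundary value problem (BVP)

$$-\Delta y+y=f(y)+g\quad\text{in }\Omega,\tag{1.1}$$

$$\frac{\partial y}{\partial n}=0\quad\text{on }\partial\Omega,\tag{1.2}$$

where $\Omega\subset\mathbb R^N$, $N\ge3$, is a bounded $C^3$ domain and $f$ is a continuous function comparable with $e^y$. Such equations describe thermal ignition, isothermal self-gravitating gases and steady states of chemotaxis. The non-linearity is supercritical, and its sign is such that the energy equality gives no bound on $y$.

For the Dirichlet problem in a star-shaped domain, Casas, Kavian and Puel [1] obtained an $H^1$ bound from the Pohozaev identity. Kogut, Manzo and Putchenko [2] based a theory of approximate solutions to (1.1)-(1.2) on the estimate $\|y\|_{H^1}\le C(1+\|g\|_{L^p})$, $p>2$, for solutions with $\Delta y\in L^2$ in star-shaped domains. They left the case $g\in L^2$ open. However, the Pohozaev inequality from which they derive the estimate, [2, (3.1)], does not hold under the Neumann condition. For a constant solution $y=c$ it reads $c^2\le2F(c)$, where $F$ is their positive increasing primitive of $f$, and this fails as $c\to-\infty$. So the estimate needs a new proof for every $p$.

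Our aim is to prove it for $p=2$, in every dimension and without star-shapedness. Our class of non-linearities is narrower than that of [2], which allows faster growth. For solutions with $\Delta y\in L^2(\Omega)$ we obtain the stronger inequality

$$\|y\|_{H^1}^2\le C\big(1+\|g\|_{(H^1)^*}\big)\Big(\|g\|_{(H^1)^*}+\log\big(2+\|g\|_{L^2}\big)\Big),\tag{1.3}$$

whose form recalls that of Brezis and Gallouët [3]. We also determine the exact logarithmic integrability of $e^y$ for $W^{2,p}$ solutions with $2\le p<N/2$. Such sources are supercritical for the scaling of the equation: they are not small perturbations at small scales, and their potentials may be unbounded.

The results closest to ours concern $g=0$. In the plane there is the theory of Brezis and Merle [4]. In higher dimensions, Cabré, Figalli, Ros-Oton and Serra [5] proved energy estimates for stable solutions. For Dirichlet solutions of bounded Morse index, Le [6] derives the energy bound in star-shaped domains and assumes it in general ones. Da Lio [7] and Da Lio and Hyder [8] developed partial regularity and blow-up analysis for $N=3$, and Fu, Wang, Wang and Wu [9] proved small-energy regularity for all $N$. In [7–9] control of the Dirichlet energy is a hypothesis. Bartolucci, Leoni and Orsina [10] showed, under a Morrey bound and a monotonicity assumption, that $e^y$ concentrates on $(N-2)$-dimensional sets with density at least $4\pi$.

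The value $4\pi$ is exactly the borderline for an energy estimate. The main step of our proof is that the density exceeds $4\pi$ by a fixed amount. To allow rough sources, we prove this for the sum of $f(y)\,dx$ and an auxiliary measure which dominates all the error terms. At most points, with respect to $f(y)\,dx$, the auxiliary measure is small by comparison at every scale.

Section 2 states the results. Section 3 contains the geometric lemmas, and Section 4 studies concentrating sequences. The density gap is proved in Section 5 and the a priori estimates in Section 6. Section 7 is devoted to sharpness. In Section 8 we return to approximate solutions.

## 2 Statement of the problem and some preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded domain of class $C^3$. Let $f\in C(\mathbb R)$ satisfy

$$C_f^{-1}e^z\le f(z)\le C_fe^z\quad\forall z\in\mathbb R.\tag{2.1}$$

Then $F(z)=\int_{-\infty}^zf$ satisfies $0\le F\le C_f^2f$.

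**Definition 2.1** For $2\le p<\infty$, let $\mathcal D_p$ be the set of $y\in W^{2,p}(\Omega)$ which satisfy (1.2) and $e^y\in L^p(\Omega)$. The *source* of $y\in\mathcal D_p$ is $g=\mathcal A(y):=-\Delta y+y-f(y)$.

By linear regularity, $\mathcal D_2$ consists of the weak solutions with $g\in L^2$ and $\Delta y\in L^2$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_*$ for the norm of $(H^1(\Omega))^*$. Let $w$ solve $-\Delta w+w=g$ with the Neumann condition. Then $\|w\|_{H^1}=\|g\|_*$ and $y\ge w$. We put $z_\pm=\max\{\pm z,0\}$.

**Theorem 2.2** *There are $C,\gamma>0$, depending only on $\Omega$ and $C_f$, such that every $y\in\mathcal D_2$ satisfies (1.3) and*

$$\int_\Omega e^{(1+\gamma)y-w_-}\,dx\le C\big(1+\|g\|_2^2\big).\tag{2.2}$$

*In particular, $\|y\|_{H^1}\le C(1+\|g\|_2)$.*

**Theorem 2.3** *Let $s\ge1$, $p_s=N(s+1)/(N+2s)$ and $\max\{2,p_s\}\le p<\infty$. Then every $y\in\mathcal D_p$ satisfies*

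$$\int_\Omega\big(|y|^{s-1}|\nabla y|^2+y_+^s\,e^y\big)\,dx\le C(1+\|g\|_p)^{s+1},\tag{2.3}$$

*where $C=C(\Omega,C_f,s,p)$.*

For $p<N/2$, the condition $p\ge p_s$ means $s\le N(p-1)/(N-2p)$. For $p>N/2$ the function $w$ is bounded, so (2.2) bounds $e^y$ in $L^{1+\gamma}$.

**Theorem 2.4** *Let $f(z)=e^z$ and $s\ge1$. Each of the following occurs for some sequence $y_k\in C_0^\infty(\Omega)$ with sources $g_k$.*

(a) *For any given $1\le p<p_s$: $\|g_k\|_p\le C$ and $\int_\Omega (y_k)_+^se^{y_k}\to\infty$. If $p<2N/(N+2)$, then also $\|y_k\|_{H^1}\to\infty$.*

(b) *$\int_\Omega (y_k)_+^se^{y_k}$ tends to infinity and is at least $c\|g_k\|_\infty^{s+1}$.*

(c) *$\|g_k\|_*\le C$, while $\|y_k\|^2_{H^1}$ tends to infinity and is at least $c\log(2+\|g_k\|_2)$.*

Throughout, $m=N-2$, $\Gamma$ is the fundamental solution of $-\Delta$, and $P_t$ is the heat semigroup. For a non-negative measure $\nu$ on $\mathbb R^N$ we set

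$$\Phi_t(x)=t(4\pi t)^{-N/2}e^{-|x|^2/4t},\qquad\Theta_\nu(x,t)=\int\Phi_t(x-z)\,d\nu(z).$$

The function $t^{m/2}\Theta_\nu$ is non-decreasing in $t$. If $\nu$ is $4\pi$ times the Hausdorff measure $\mathcal H^m$ on an $m$-plane, then $\Theta_\nu=1$ on that plane. For an $m$-dimensional subspace $\Pi$, let $\Delta_\Pi$ be the trace of the Hessian on $\Pi$. As in Huisken's monotonicity formula [11],

$$(\partial_t-\Delta_\Pi)\Theta_\nu(x,t)=\int\frac{\operatorname{dist}(x-z,\Pi)^2}{4t^2}\,\Phi_t(x-z)\,d\nu(z)\ge0.\tag{2.4}$$

We use two classical tools. The first is the Besicovitch–Morse covering theorem [12]: if each point of a bounded set is the centre of an ellipsoid, with bounded diameters and bounded ratios of axes, then countably many of these ellipsoids cover the set, with overlap bounded in terms of $N$ and that ratio. The second is the following bound for the Hardy–Littlewood maximal function of $\rho\ge0$ [13, Chapter I]:

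$$\int_{B_1}\mathcal M\rho\le C(N)\Big(1+\int\rho\log_+\rho\Big).\tag{2.5}$$

## 3 Auxiliary results on sets satisfying a maximum principle

The following notion is due to White [14].

**Definition 3.1** A closed set $S\subset\mathbb R^N$ is an *$(m,0)$-set* if, whenever $\varphi$ is smooth near $x\in S$ and $\varphi|_S$ has a local maximum at $x$, there is an $m$-dimensional subspace $\Pi$ with $\Delta_\Pi\varphi(x)\le0$.

It suffices to test strict maxima. Hence the property is preserved by local Hausdorff convergence. Part (a) below is a case of White's constancy theorem.

**Lemma 3.2** *Let $S$ be a non-empty $(m,0)$-set.*

(a) *If $S$ lies in an $m$-plane $P$, then $S=P$.*

(b) *Let $\Theta_\nu$ be finite for $t<T$, let $0\le t_0<T$, and let $\varphi=a(x)-\delta(|x|^2+2mt)$ with $a$ affine and $\delta>0$. If $\liminf_{t\downarrow t_0}(\Theta_\nu-\varphi)\ge0$ locally uniformly on $S$, then $\Theta_\nu\ge\varphi$ on $S\times(t_0,T)$.*

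*Proof* (a) Suppose $\xi\in P\setminus S$, and let $x\in S$ be nearest to $\xi$. The function $|\cdot-\xi|^{-m}+K\operatorname{dist}(\cdot,P)^2$ attains its maximum over $S$ at $x$. For large $K$, the $m$ smallest eigenvalues of its Hessian at $x$ have sum $2m|x-\xi|^{-m-2}>0$. This is a contradiction.

(b) Otherwise, for some $\delta'>0$ and $t_1<T$, the function $\Theta_\nu-\varphi+\delta't$ attains a negative minimum on $S\times(t_0,t_1]$. At that point $\partial_t-\Delta_\Pi$ of this function is non-positive for some $\Pi$. By (2.4) it is at least $\delta'$. □

Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^2$ and $\Pi_0=\mathbb R^m\times\{0\}$. In the next proof, the use of a weighted mean value inequality to improve flatness is inspired by De Philippis, Gasparetto and Schulze [15].

**Proposition 3.3** *Let $S$ be a non-empty $(m,0)$-set, and suppose that $1\le\Theta_\nu<\infty$ on $S\times(0,T)$.*

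(a) *If $T=1$, $0\in S$ and $\Theta_\nu(0,1)\le1$, then $S$ is an $m$-plane and $\nu=4\pi\mathcal H^m|_S$.*

(b) *If $T=\infty$ and $G(t)=\int\Phi_t(x',0)\,d\nu(x)$ satisfies $\int_0^tG\le t$ for all $t>0$, then $S$ is a translate of $\Pi_0$.*

*Proof* (a) Suppose that $\Theta_\nu(\cdot,1/2)>1$ on $S$. For small $\delta$, Lemma 3.2(b) applies with $t_0=1/2$ and $a=1+3m\delta$. It gives $\Theta_\nu(0,t)\ge1+m\delta$ for $1/2<t<1$, which contradicts $\Theta_\nu(0,t)\le t^{-m/2}$.

Hence $\Theta_\nu(x_1,1/2)=1$ for some $x_1\in S$. At this minimum point, $\partial_t\Theta_\nu=0$ and $\Delta_\Pi\Theta_\nu\ge0$ for some $\Pi$. By (2.4), $\nu$ is carried by $P=x_1+\Pi$. Since $S\subset\operatorname{supp}\nu$, Lemma 3.2(a) gives $S=P$. On $P$ the function $\Theta_\nu$ solves the heat equation. By the strong minimum principle it equals $1$ for $t\le1/2$, and this determines $\nu$.

(b) *Step 1.* The hypothesis gives $\nu(B_R)\le CR^m$ for all $R$. Let $R_j\to\infty$, $S_j=S/R_j$ and $\nu_j=R_j^{-m}\nu(R_j\,\cdot)$. Any subsequential limit $(S_\infty,\nu_\infty)$ satisfies the same hypotheses, and $0\in S_\infty$. Thus $G_\infty(t)\ge\Theta_{\nu_\infty}(0,t)\ge1$, and both inequalities are equalities for almost every $t$. So $\nu_\infty$ is carried by $\Pi_0$, and part (a) shows that

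$$S_j\to\Pi_0,\qquad\nu_j\rightharpoonup4\pi\mathcal H^m|_{\Pi_0}.\tag{3.1}$$

*Step 2.* For every affine $a$ and $x\in S_j$,

$$a(x)\le\int_{S_j}\Phi_1(x-z)\,a_+(z)\,d\nu_j(z).\tag{3.2}$$

Indeed, let $U$ be a neighbourhood of $S_j$, and apply Lemma 3.2(b) with $t_0=0$ to the measure $a_+1_U\nu_j$. Its hypothesis holds because $\Theta_{\nu_j}\ge1$ on $S_j$, and the contribution from outside a fixed ball about $x$ vanishes as $t\to0$. Then let $\delta\to0$ and $U\downarrow S_j$. Taking $a=1$ shows that $\nu_j|_{S_j}$ has the same limit as $\nu_j$.

*Step 3.* Fix $i\in\{N-1,N\}$ and set

$$E(R)=R^{-1}\min_{L\text{ affine}}\ \sup_{S\cap\overline B_R}|x_i-L(x')|.$$

By (3.1), $E(R)\to0$ as $R\to\infty$, and the projection of $S\cap B_R$ is $o(R)$-dense in the ball of radius $R$ of $\mathbb R^m$.

Suppose that $E(R)>0$ for arbitrarily large $R$. Choose $R_j\to\infty$ with $E(R_j)>0$ and $E(R)\le2E(R_j)$ for $R\ge R_j$. Let $L_j$ be optimal for $R_j$, and put

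$$a_j(x)=\frac{R_jx_i-L_j(R_jx')}{R_jE(R_j)}.$$

Comparing the optimal affine functions on consecutive dyadic balls gives $|a_j(x)|\le C(1+|x|)^{3/2}$ on $S_j$. Along a subsequence, the functions $W_j(x)=\int_{S_j}\Phi_1(x-z)a_j(z)\,d\nu_j(z)$ converge locally uniformly to some $W$ with the same growth.

Apply (3.2) to $K\pm a_j$. On $S_j$ this gives

$$|a_j-W_j|(x)\le K\big(\Theta_{\nu_j}(x,1)-1\big)+\int_{S_j}\Phi_1(x-z)\,(|a_j|-K)_+\,d\nu_j.$$

Letting $j\to\infty$ and then $K\to\infty$, we find that $a_j-W\to0$ locally uniformly on $S_j$. Therefore $W|_{\Pi_0}=P_1(W|_{\Pi_0})$. The Fourier transform of $W|_{\Pi_0}$ is then supported at the origin, so $W|_{\Pi_0}$ is a polynomial, and it is affine by its growth. This contradicts $\min_L\sup_{S_j\cap\overline B_1}|a_j-L(x')|=1$.

Thus $x_i$ is an affine function of $x'$ on $S$. By (3.1) it is constant. Lemma 3.2(a) finishes the proof. □

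## 4 Asymptotic properties of concentrating solutions

We now introduce a local model of BVP (1.1)-(1.2) which is invariant under magnification.

**Definition 4.1** Let $0<\varepsilon\le1/2$. An *$\varepsilon$-solution* is a bounded continuous function $y\in H^2_{\rm loc}(\mathbb R^N)$, together with data $A,b,f,\rho,g,\sigma$, such that

$$-\operatorname{div}(A\nabla y)=\rho+g\ \text{ in }\mathbb R^N,\qquad\rho=bf(y)\ \text{ in }B_{1/\varepsilon},\tag{4.1}$$

and the following conditions hold.

- The function $f$ is continuous and satisfies (2.1), and $\rho\ge0$ is bounded with compact support.
- The symmetric matrix $A$ and the function $b$ have Lipschitz constants at most $\varepsilon^{5N}$, and $|A-I|+|b-1|\le\varepsilon^{5N}$ in $B_{1/\varepsilon}$.
- The measure $\sigma$ has an integrable density which is at least $\varepsilon|\nabla y|^2+\varepsilon^{-10N}g^2$.

We write $\mu=\rho\,dx$, $\tilde\mu=\mu+\sigma$ and $v(x,t)=P_ty(x)+\log t$.

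The *rescaling about $(x_0,t_0)$* is $y(x_0+\sqrt{t_0}\,\cdot)+\log t_0$. All the data are composed with the same map, the functions $\rho$, $g$ and the density of $\sigma$ are multiplied by $t_0$, and $f$ becomes $t_0f(\cdot-\log t_0)$. The result is an $\varepsilon$-solution if $\varepsilon|x_0|+\sqrt{t_0}\le1$. Its values of $v,\Theta_\mu,\Theta_\sigma$ at $(0,1)$ are the original values at $(x_0,t_0)$. At all such points,

$$|t\,\partial_tv-1+\Theta_\mu|\le C\varepsilon\sqrt{\Theta_\sigma}.\tag{4.2}$$

To see this, rescale to $(0,1)$, test (4.1) with $\Phi_1$, and use the Cauchy–Schwarz inequality and $|A-I|\le\varepsilon^{5N}(1+|x|)$.

**Lemma 4.2** *Let $R\ge2$, $\varepsilon\le1/(2R)$ and $\Theta_{\tilde\mu}(0,1)\le M$. Then $y=h+u+\psi$ in $B_R$, where $h$ is harmonic, $u=\Gamma*(\rho1_{B_R})$ and $\psi\in H^1_0(B_R)$. With norms on $B_R$ and $C=C(N,C_f,M,R)$,*

$$\|\nabla y\|_2^2+\|\nabla u\|_2^2\le\frac C\varepsilon,\quad\|u\|_1\le C,\quad\|\psi\|_{H^1}\le C\varepsilon^{4N},\quad\|\rho\psi\|_1\le C\varepsilon,\tag{4.3}$$

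$$h\le C\ \text{ in }B_{R-1/2},\qquad|v(0,1)-h(0)|+\big|v(0,1)-\operatorname{avg}_{B_1}y\big|\le C.\tag{4.4}$$

*In particular, $v(0,1)\le C$. If also $v(0,1)\ge-M$, then $|h|\le C$ in $B_{R-1}$.*

*Proof* The bound $\tilde\mu(B_{2R})\le C$ controls $\nabla y$, $g$ and $\|u\|_1$. Define $\psi$ by $-\Delta\psi=g+\operatorname{div}((A-I)\nabla y)$; its bound is the energy estimate. Testing (4.1) with $u$ times a cut-off equal to $1$ on $B_R$ gives

$$\|\nabla u\|^2_{L^2(\mathbb R^N)}=\int_{B_R}\rho u\le C\varepsilon^{-1/2}\|\nabla u\|_{L^2(\mathbb R^N)}.$$

Also $\int\rho|\psi|=\int\nabla u\cdot\nabla|\psi|$. This proves (4.3).

The upper bound on $h$ follows from $h\le y-\psi$, the mean value property and Jensen's inequality. The function $K=\Gamma*(\Phi_1-1_{B_1}/|B_1|)$ equals $-\int_0^1\Phi_t\,dt/t$ outside $B_1$, so $|K|+|\nabla K|\le C\Phi_1$. Testing (4.1) with $K$ bounds $v(0,1)-\operatorname{avg}_{B_1}y$, and (4.4) follows. The last assertion is Harnack's inequality. □

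**Definition 4.3** A sequence of $\varepsilon_k$-solutions is *concentrating* if $\varepsilon_k\to0$, the numbers $\Theta_{\tilde\mu_k}(0,1)$ are bounded, and $D_k:=-v_k(0,1)\to\infty$. Passing to a subsequence, we always assume that $\mu_k\rightharpoonup\nu$ and $\tilde\mu_k\rightharpoonup\tilde\nu$. We put $S=\operatorname{supp}\nu$.

For such a sequence, $\Theta_{\mu_k}\to\Theta_\nu$ and $\Theta_{\tilde\mu_k}\to\Theta_{\tilde\nu}$ locally uniformly for $0<t<1$. We often omit the index $k$. For each fixed $R$,

$$h/D\to-1\quad\text{in }C^1_{\rm loc}(B_R).\tag{4.5}$$

Indeed, by (4.4) and Harnack's inequality, $h/D$ converges along subsequences to a non-positive harmonic function equal to $-1$ at the origin. The functions $h$ for two different radii differ by a function bounded in $L^1$. So the limits fit together on $\mathbb R^N$, and Liouville's theorem applies.

By (4.5) and the rescaled form of (4.4), $v_k(x,t)\to-\infty$ for every $x$ and every $t<1$.

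Fix $R$ and let $q=u+\psi$. For a matrix $B$, put

$$\mathcal T_A[B]=\tfrac12(A\nabla q\cdot\nabla q)\operatorname{tr}B-BA\nabla q\cdot\nabla q.$$

**Lemma 4.4** *Consider a concentrating sequence. Let $X$ be a Lipschitz vector field, $B\ge0$ a symmetric matrix field and $\zeta\ge0$ a function, all supported in $B_{R-1}$. They may depend on $k$, provided that $\|X\|_\infty$, $\|B\|_{C^{1/2}}$ and $\|\zeta\|_{C^{1/2}}$ are bounded. Then*

$$\int\mathcal T_A[DX]\le C_f^2\int\rho\,|\operatorname{div}X|+o(D),\tag{4.6}$$

$$\int\mathcal T_A[B]\ge-o(D),\tag{4.7}$$

$$\int\zeta\rho\,\Big(\log_+\rho+\frac D2\Big)\le\int\zeta|\nabla q|^2+o(D).\tag{4.8}$$

*Proof* We have $-\operatorname{div}(A\nabla q)=\rho+g_1$, where $g_1=g+\operatorname{div}((A-I)\nabla h)$ is $O(\varepsilon^{4N})$ in $L^2(B_{R-1})$. Multiplying by $X\cdot\nabla q$ and using (4.3), we obtain

$$\int\mathcal T_A[DX]=-\int\rho\,X\cdot\nabla q+o(1).$$

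Now $\rho\nabla q=b\nabla F(y)-\rho\nabla h$. Integration by parts and (4.5) give (4.6).

Next we show that

$$\mathcal E:=\iint_{B_R\times B_R}|x-z|^{1/2-m}\rho(x)\rho(z)\,dx\,dz=o(D).\tag{4.9}$$

Let $x\in B_R$, $\varepsilon^3\le r\le1$ and $\vartheta=r^{-m}\mu(B_r(x))$. Use the decomposition in $B_{R+2}$, whose potential is at least $c\vartheta$ on $B_r(x)$. By Jensen's inequality,

$$c\vartheta-2D-C\le\operatorname{avg}_{B_r(x)}y\le\log(C\vartheta r^{-2}).$$

Hence $\vartheta\le C(D+\log(1/r))$. By (4.3), the pairs with $|x-z|\le\varepsilon^3$ contribute $O(\varepsilon^{1/2})$ to $\mathcal E$. Summation over dyadic distances gives $\mathcal E\le C\delta^{1/2}D+C_\delta$ for every $\delta\in(0,1)$. This is (4.9).

With $\omega=(x-z)/|x-z|$, one has

$$\int\partial_i\Gamma(\xi-x)\,\partial_j\Gamma(\xi-z)\,d\xi=\tfrac12\Gamma(x-z)(\delta_{ij}-m\omega_i\omega_j),$$

since both sides are the kernel of $-\partial_i\partial_j\Delta^{-2}$. By (4.3), replacing $(A,q)$ by $(I,u)$ changes $\int\mathcal T_A[B]$ by $o(1)$. Insert the formula for $u$ and replace $B(\xi)$ by $B(x)$. The error is at most $C\mathcal E$, because

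$$\int|\xi-x|^{3/2-N}|\xi-z|^{1-N}d\xi=C|x-z|^{1/2-m}.$$

We arrive at the classical two-point form of the gravitational stress:

$$\int\mathcal T_A[B]=\frac m2\iint_{B_R\times B_R}\Gamma(x-z)\,(B(x)\omega\cdot\omega)\,\rho(x)\rho(z)\,dx\,dz+o(D).$$

This proves (4.7). For $B=\zeta I$ it gives $\int\zeta|\nabla q|^2=\int\zeta\rho u+o(D)$. Finally, by (4.5), $\log\rho\le u+|\psi|-D/2$ in $B_{R-1}$ for large $k$. Since $\rho\log\rho\ge\rho\log_+\rho-1$, inequality (4.8) follows. □

**Proposition 4.5** *There is $\kappa_0=\kappa_0(N,C_f)>0$ with the following property. If, for a concentrating sequence, $B_{7r}(x_0)\subset B_{R-1}$ and $\nu(\overline B_{7r}(x_0))<\kappa_0r^m$, then*

$$\nu(B_{r/2}(x_0))=0,\qquad\int_{B_{r/2}(x_0)}|\nabla q|^2=o(D).$$

*Consequently, for some $\kappa=\kappa(N,C_f)>0$,*

$$\nu(B_r(x))>\kappa r^m\quad\forall x\in S,\ r>0.\tag{4.10}$$

*Proof* A fixed translation and dilation affect only the error terms in (4.6)-(4.8). So we take $x_0=0$, $r=1$, and $k$ so large that $\mu(B_7)<\kappa_0$. We shall choose, in this order, a small $\lambda_0$, a large integer $J$, and $\kappa_0<\lambda_J$, where $\lambda_j=2^{-j}\lambda_0$. In this proof $c$ and $C$ depend only on $N$ and $C_f$.

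*Step 1. A covering.* Let $E$ be the set of $x\in B_1$ such that $\mu(B_r(x))>\lambda_0r^m$ for some $r\le1$. For each $j\in\{1,\dots,J\}$, assign to $x\in E$ the largest $r\le1$ with $\mu(B_r(x))\ge\lambda_jr^m$. From these balls extract a cover of $E$ with bounded overlap. It is finite because $\rho$ is bounded. Let $\{B_{r_i}(x_i)\}$ list the balls of all $J$ covers, and put $d_i(x)=\max\{|x-x_i|,r_i\}$.

For $x\in B_1$ and $d\in\{2,1,1/2,\dots\}$ we claim that

$$\sum_{i:\ d/2<d_i(x)\le d}r_i^m\le C\min\Big\{d^m,\frac{\mu(B_{2d}(x))}{\lambda_J}\Big\}.\tag{4.11}$$

The balls in this sum lie in $B_{2d}(x)$, so the $j$th cover contributes at most $C\mu(B_{2d}(x))/\lambda_j$. If it contributes a ball $B_{r_i}(x_i)$, then

$$\mu(B_{2d}(x))\le\mu(B_{3d}(x_i))\le\lambda_j(3d)^m,$$

by the maximality of $r_i$ or by $\mu(B_7)<\lambda_J$. Summing the geometric series over such $j$ gives (4.11).

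*Step 2. The test field.* Let $A_i=A(x_i)$, $|z|_i^2=A_i^{-1}z\cdot z$, and

$$Y_i(x)=\frac{r_i^m\,(x-x_i)}{\max\{|x-x_i|_i,\,2r_i\}^m},\qquad Y=\sum_iY_i.$$

Where $|x-x_i|_i<2r_i$, we have $\mathcal T_{A_i}[DY_i]\ge c|\nabla q|^2$. Elsewhere,

$$\mathcal T_{A_i}[DY_i]=mr_i^m|x-x_i|_i^{-m-2}\big((x-x_i)\cdot\nabla q\big)^2\ge0.$$

Moreover, $|Y_i|+d_i|DY_i|\le Cr_i^md_i^{1-m}$. By (4.11), in $B_1$,

$$\sum_i|DY_i|\le Cn(x),\qquad n(x):=\sum_d\min\Big\{1,\frac{\mu(B_{2d}(x))}{\lambda_Jd^m}\Big\},$$

$$\sum_i\big(|Y_i|+d_i|DY_i|\big)\le C\sum_dd\min\Big\{1,\frac{\kappa_0}{\lambda_Jd^m}\Big\}\le\frac1{16},\tag{4.12}$$

provided that $\kappa_0/\lambda_J$ is small.

Splitting the sum for $Y$ at $d_i(x)=2|x-z|$ gives $|Y(x)-Y(z)|\le C|x-z|\log(4/|x-z|)$. So $Y$ is bounded in $C^{1/2}(B_1)$. Since $|A(x)-A_i|=O(\varepsilon^{5N})d_i(x)$, we also obtain

$$\mathcal T_A[DY]\ge\big(cJ1_E-O(\varepsilon^{5N})\big)|\nabla q|^2.$$

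Each $A_i^{-1}Y_i$ is a gradient. Define $\phi$ by $\phi(0)=1/2$ and $\nabla\phi=\sum_iA_i^{-1}Y_i-2x$. By (4.12), $|\phi-\frac12+|x|^2|\le1/8$ in $B_1$. Thus $\phi\ge1/8$ in $B_{1/2}$ and $\phi<0$ near $\partial B_1$. Put $\zeta=\phi_+^2$ and $X=\zeta\,(Y-2x)$ in $B_1$, and extend both by zero. Then

$$DX=\zeta(DY-2I)+2\phi_+(Y-2x)\otimes\nabla\phi.$$

Up to $O(\varepsilon^{5N})$, the last term is $2\phi_+(Y-2x)\otimes(Y-2x)$, to which (4.7) applies. With $Q=\int\zeta|\nabla q|^2$, inequality (4.6) yields

$$cJ\int_E\zeta|\nabla q|^2\le CQ+C\int\zeta\rho n+o(D).\tag{4.13}$$

*Step 3. Absorption.* At most $C(1+\log_+\rho(x))$ terms of $n(x)$ have $d\ge1/\rho(x)$. Any other term, multiplied by $\rho(x)$, is at most $d^{-m-1}\mu(B_{2d}(x))/\lambda_J$, and the integral of this over $B_1$ is at most $Cd$. Hence, by (4.8),

$$\int\zeta\rho n\le CQ+o(D).$$

Let $\mathcal M_1$ be the maximal operator over radii at most $1$. For $x\in B_1\setminus E$, Hedberg's argument [16] gives

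$$|\nabla u(x)|\le C\int_0^1\min\{\mathcal M_1\rho(x),\lambda_0r^{-2}\}\,dr+O(1)\le C\sqrt{\lambda_0\mathcal M_1\rho(x)}+O(1).$$

As $\zeta$ is uniformly Lipschitz,

$$\zeta\,\mathcal M_1\rho(x)\le\mathcal M(\zeta\rho)(x)+C\int_{B_1(x)}|x-z|^{1-N}\rho(z)\,dz.$$

By (2.5) and (4.8), therefore, $\int_{B_1\setminus E}\zeta|\nabla q|^2\le C\lambda_0Q+o(D)$.

Choose $\lambda_0$ with $C\lambda_0\le1/2$. Then (4.13) becomes $cJQ\le CQ+o(D)$, and for $J$ large we obtain $Q=o(D)$. By (4.8), also $\int\zeta\rho\to0$. □

**Proposition 4.6** *For every concentrating sequence, $S$ is an $(m,0)$-set.*

*Proof* Suppose that $\varphi|_S$ has a strict local maximum at $x_0$, and that the eigenvalues $k_1\le\dots\le k_N$ of $D^2\varphi(x_0)$ satisfy $k_1+\dots+k_m>0$. Take $R>|x_0|+2$. Choose a constant matrix $B_0\ge0$ such that $D^2\varphi(x_0)-B_0$ has eigenvalues $k_1,\dots,k_m,k_m,k_m$. Then

$$\mathcal T_I[D^2\varphi(x_0)-B_0]\ge\tfrac12(k_1+\dots+k_m)|\nabla q|^2.$$

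So, far along the sequence, $\mathcal T_A[D^2\varphi-B_0]\ge c|\nabla q|^2$ in a small ball about $x_0$.

Let $\chi\ge0$ be a cut-off supported in that ball and equal to $1$ near $x_0$. Adding a constant to $\varphi$, we arrange that $\varphi(x_0)>0$ and $\varphi<0$ on $S\cap\operatorname{supp}\nabla\chi$. For $\zeta=\chi\varphi_+^2$ and $X=\zeta\nabla\varphi$,

$$DX=\zeta(D^2\varphi-B_0)+\big(\zeta B_0+2\chi\varphi_+\nabla\varphi\otimes\nabla\varphi\big)+\varphi_+^2\,\nabla\varphi\otimes\nabla\chi.$$

Inequality (4.7) applies to the second term. The third is supported in a compact set disjoint from $S$, so it contributes $o(D)$ by Proposition 4.5. Thus (4.6) gives $\int\zeta|\nabla q|^2=o(D)$, and (4.8) gives $\int\zeta\,d\nu=0$. This contradicts $x_0\in S$. □

## 5 On the density of concentration sets

Let $\theta_*$ be the infimum of $\liminf_k\Theta_{\tilde\mu_k}(0,1)$ over all concentrating sequences with $0\in S$. By (4.10), $\theta_*>0$. By rescaling, every concentrating sequence satisfies

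$$\Theta_{\tilde\nu}\ge\theta_*\quad\text{on }S\times(0,1).\tag{5.1}$$

We shall twice use a diagonal argument. Suppose that for each $n$ we have a concentrating sequence with $\liminf_k\Theta_{\tilde\mu_k}(0,1)\le\theta_n$, whose set $S$ contains a point $x_n$. Suppose also that $\theta_n\to\theta<\infty$ and $x_n\to0$. By (4.10), we can select from the $n$th sequence a term with

$$\varepsilon\le\frac1n,\quad D\ge n,\quad\Theta_{\tilde\mu}(0,1)\le\theta_n+\frac1n,\quad\mu(B_{1/i}(x_n))\ge\kappa i^{-m}\ \text{ for }i\le n.$$

These terms form a concentrating sequence with $0\in S$ and $\limsup\Theta_{\tilde\mu}(0,1)\le\theta$.

**Theorem 5.1** *One has $\theta_*>1$.*

*Proof* Assume that $\theta_*\le1$. By the diagonal argument, some concentrating sequence attains the infimum. By (5.1) and Propositions 4.6 and 3.3(a), after a rotation,

$$S=\Pi_0,\qquad\tilde\nu=4\pi\theta_*\mathcal H^m|_{\Pi_0}.$$

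*Step 1. Choice of a transversal plane.* Project $(4\pi\theta_*)^{-1}\tilde\mu_k|_{B_{N+2}}$ to $\mathbb R^m$, and add Lebesgue measure on $\{|z|\ge N+2\}$. Let $G_k(z,t)$ be the solution of the heat equation in $\mathbb R^m$ with this initial measure. Then $G_k\to1$ uniformly on $\mathbb R^m\times[\delta,1]$ for every $\delta>0$. Choose $\eta_k\to0$ with

$$\eta_k>2\sup_z\Big(|G_k(z,1)-1|+\int_0^1(1-G_k(z,t))_+\,dt\Big).$$

In the spirit of Hopf's maximal ergodic lemma, consider on $\mathbb R^m\times[0,1]$ the upper semicontinuous function

$$\Psi(z,t)=\int_t^1\big(1+\eta_k-G_k(z,\tau)\big)\,d\tau-\frac{\eta_k|z|^2}{4m}.$$

It is positive at $(0,t)$ for $t<1$ close to $1$. It is non-positive if $t=1$ or $|z|^2\ge6m$. For $0<t<1$,

$$(\partial_t-\Delta)\Psi=G_k(z,1)-1-\eta_k/2<0.$$

Hence $\Psi$ attains its maximum at a point $(z_k,0)$ with $|z_k|\le N$. Comparison with $\Psi(z_k,t)$ gives

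$$\int_0^tG_k(z_k,\tau)\,d\tau\le(1+\eta_k)t\quad\text{for }0<t\le1.\tag{5.2}$$

Since $t^{m/2}G_k$ is non-decreasing, $G_k(z_k,t)\le C$ for $t\le1/2$. For $x=(z_k,x'')$ with $|x''|\le1$, and $t\le1/4$, we have

$$\Theta_{\tilde\mu_k}(x,t)\le\theta_*G_k(z_k,t)+Ce^{-c/t}\le C.\tag{5.3}$$

The exponential term accounts for the mass outside $B_{N+2}$.

*Step 2. The last scale.* Let $t_k$ be the least $t>0$ for which there is $x=(z_k,x'')$ with

$$|x''|+t^{1/4}\le1,\qquad\mu_k(B_{\sqrt t}(x))\ge\kappa t^{m/2}.\tag{5.4}$$

By (4.10) and $S=\Pi_0$, each fixed small $t$ qualifies for large $k$. The least value exists because $\rho_k$ is bounded, and $t_k\to0$. Let $x_k$ be a corresponding point. For every fixed $\tau\ge1$, the rescalings about $(x_k,\tau t_k)$ are $\varepsilon_k$-solutions for large $k$. By (4.2) and (5.3),

$$v_k(x_k,\tau t_k)=v_k(x_k,t_k)+\int_{t_k}^{\tau t_k}\big(1-\Theta_{\mu_k}(x_k,t)\big)\frac{dt}t+o(1).\tag{5.5}$$

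Suppose that $v_k(x_k,t_k)\to-\infty$ along a subsequence. Then all these rescaled sequences are concentrating. Consider the limit for $\tau=1$. Its set $\widehat S$ is non-empty by (5.4), and (5.1) holds for it at all positive times. By (5.2) and Fatou's lemma, Proposition 3.3(b) applies to its measure $\tilde\nu/\theta_*$. Thus $\widehat S$ is a translate of $\Pi_0$ and contains a point $\hat x=(0,\hat x'')$. By (4.10), for large $k$, conditions (5.4) hold with $x=x_k+\sqrt{t_k}\,\hat x$ and $t=t_k/16$. This contradicts the choice of $t_k$. Therefore $v_k(x_k,t_k)\ge-C$.

*Step 3. The transversal plane carries too much mass.* Integration by parts in (5.2) gives

$$\int_{t_k}^{\tau t_k}G_k(z_k,t)\,\frac{dt}t\le(1+\eta_k)(1+\log\tau).$$

Since $\theta_*\le1$, relations (5.3) and (5.5) show that $\liminf_kv_k(x_k,\tau t_k)\ge-C$, with $C$ independent of $\tau\ge1$.

Apply Lemma 4.2 with $R=3$ to the rescaling about $(x_k,\tau t_k)$. That function is at least $-C+\psi$ in $B_2$, and $\psi\to0$ in $L^2$. So the measures $\hat\mu_k$ of the rescalings about $(x_k,t_k)$ satisfy

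$$\liminf_k\hat\mu_k(E)\ge c|E|/\tau\quad\text{for measurable }E\subset B_{2\sqrt\tau},$$

with $c$ independent of $\tau$. Take $\tau=4^i$ and $E_i=\{|x'|\le1,\ 2^{i-1}<|x''|\le2^i\}$. For every $n$,

$$cn\le\liminf_k\hat\mu_k(E_1\cup\dots\cup E_n)\le C\limsup_kG_k(z_k,t_k)\le C,$$

which is impossible. □

**Corollary 5.2** *There are $c_0\in(0,1)$ and $L,V,\varepsilon_0>0$, depending only on $N$ and $C_f$, with the following property. Suppose that an $\varepsilon$-solution has $\varepsilon\le\varepsilon_0$, $v(0,1)\le-V$, and $\Theta_\mu(0,t)\ge1/2$ for some $t\in[e^{-2L},e^{-L}]$. Then $\Theta_{\tilde\mu}(0,1)\ge1+c_0$.*

*Proof* Choose $c_0\in(0,1)$ with $1+c_0<\theta_*$. If the assertion fails, then for each $L$ there is a concentrating sequence with $\Theta_{\tilde\mu_k}(0,1)\le1+c_0$ and $\Theta_\nu(0,t)\ge1/2$ for some $t\le e^{-L}$. With $d=\operatorname{dist}(0,S)$,

$$\Theta_\nu(0,t)\le2t^{-m/2}e^{-d^2(1/t-1)/4}.$$

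So $d\to0$ as $L\to\infty$. The diagonal argument gives $\theta_*\le1+c_0$, a contradiction. □

## 6 A priori estimates

We return to BVP (1.1)-(1.2) and put $K=2+\|y\|_{H^1}+\|g\|_2$. Testing (1.1) with $1+y_+$ gives

$$\int_\Omega(1+y_+)f(y)\,dx\le CK^2.\tag{6.1}$$

**Theorem 6.1** *There are $\eta,\gamma_1,C>0$, depending only on $\Omega$ and $C_f$, such that every $y\in\mathcal D_2\cap C(\overline\Omega)$ satisfies*

$$\int_{\{y>\lambda,\ w\ge-\eta\lambda\}}f(y)\,dx\le CK^2e^{-\gamma_1\lambda}\quad\forall\lambda\ge0.\tag{6.2}$$

*Proof* By (6.1), we may assume that $\lambda$ exceeds a large constant depending only on $\Omega$ and $C_f$.

*Step 1. Localization.* Near $\partial\Omega$ we use boundary normal coordinates and reflect evenly. The reflected metric is Lipschitz because its mixed components vanish, and the reflections of $y$ and $w$ are in $H^2$. Thus finitely many charts $B_3$, whose subsets $B_1$ cover $\overline\Omega$, transform (1.1) into

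$$-\operatorname{div}(A\nabla y)=b\,(f(y)+g-y).$$

Here $A$ and $b$ are Lipschitz, bounded and uniformly positive, and we extend them to $\mathbb R^N$ with these properties. It suffices to work in one chart.

Let $\chi$ be a cut-off supported in $B_3$ and equal to $1$ in $B_2$. Put $Y=\chi y$, $W=\chi w$, $\rho=\chi bf(y)$ and $\mu=\rho\,dx$. Then $Y\ge W$ and $-\operatorname{div}(A\nabla Y)=\rho+\tilde g$ in $\mathbb R^N$, where

$$\|Y\|_{H^1}+\|\tilde g\|_2+\|W\|_{H^2}+\|\rho\|_{H^{-1}}\le CK.$$

Take $c_0,L,V$ from Corollary 5.2, with $C_f$ replaced by $C_f\sup\max\{b,1/b\}$. Set

$$\eta=c_0/100,\qquad r_0=e^{-\eta\lambda},\qquad\varepsilon=r_0^{1/(6N)},\qquad\sigma=C_1\varepsilon\,(|\nabla Y|^2+\tilde g^2)\,dx.$$

For $x\in B_1$ and a suitable constant $C_1$, the function

$$\hat y(z)=Y\big(x+r_0A(x)^{1/2}z\big)+2\log r_0$$

is an $\varepsilon$-solution. Its data $\hat\rho,\hat g,\hat\sigma$ are obtained from $\rho,\tilde g,\sigma$ by composing the densities with the same map and multiplying them by $r_0^2$. The factor $b(x)$ is absorbed into $f$. The smallness conditions hold because $Cr_0/\varepsilon\le\varepsilon^{5N}$ and $\varepsilon^{-10N}r_0^2\le\varepsilon$.

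*Step 2. Exceptional points.* We discard the points $x\in B_1$ at which one of the following holds:

1. $\sigma(E)>\frac{c_0}4\mu(E)$ for some ellipsoid $E=x+rA(x)^{1/2}B_1$;
2. $\mathcal M\rho(x)>e^{\eta\lambda}\rho(x)$;
3. $Z(x):=\int|W(x+r_0z)-W(x)|\,e^{-c_1|z|^2}dz>1$, where $c_1=1/(4\sup|A|)$.

The first set has $\mu$-measure at most $C\varepsilon K^2$, by the covering theorem. The second has $\mu$-measure at most $r_0\int_{B_1}\mathcal M\rho\le Cr_0K^2$, by (2.5) and (6.1). The third has $\mu$-measure at most $\|\rho\|_{H^{-1}}\|Z\|_{H^1}\le Cr_0K^2$.

Let $\Sigma$ be the set of the remaining points of $B_1$ at which $y>\lambda$ and $w\ge-\eta\lambda$. It remains to estimate $\mu(\Sigma)$.

*Step 3. The behaviour across scales.* Fix $x\in\Sigma$. For $\ell\ge0$, let $\theta(\ell)$ and $v(\ell)$ be the values of $\Theta_{\hat\mu}$ and $\hat v$ at $(0,e^{-\ell})$. Since condition 1 fails, $\Theta_{\hat\sigma}\le c_0\theta/4$ at these points. By (4.2),

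$$|v'-\theta+1|\le C\varepsilon\sqrt\theta.\tag{6.3}$$

In particular, for small $\varepsilon$:

- $v'\ge\theta/2-2$ always;
- $v'\le-1/3$ where $\theta\le1/2$;
- $v'\ge c_0/4$ where $\theta\ge1+c_0/2$.

Since condition 3 fails and $Y\ge W$, we have $v(0)\ge-4\eta\lambda$. Let $\ell_*=y(x)-\eta\lambda\ge3\lambda/4$. Since condition 2 fails, $\theta(\ell)\le Ce^{\ell_*-\ell}$. Also $v(\ell)+\ell\to y(x)-2\eta\lambda$ as $\ell\to\infty$. Integrating (6.3) over $(\ell_*,\infty)$, we get $v(\ell_*)\ge-2\eta\lambda$.

We claim that

$$v\ge-V-4L\quad\text{on }[\lambda/4,\lambda/2].\tag{6.4}$$

Suppose that this fails at $\ell_1$. If $\theta<1/2$ on $[\ell_1,\ell_*]$, then $v(\ell_*)\le-\lambda/12$, which is false. So there is a first $\ell_2\ge\ell_1$ with $\theta(\ell_2)\ge1/2$, and $v(\ell_2)\le-V-4L$. The number $a=\ell_2$ therefore satisfies

$$\theta(a)\ge1/2,\qquad v(a-L)\le-V-2L.\tag{6.5}$$

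Whenever (6.5) holds, $v\le-V$ on $[a-2L,a-L]\cap[0,\infty)$. On this interval Corollary 5.2 gives

$$\theta\ge\frac{1+c_0}{1+c_0/4}\ge1+\frac{c_0}2,$$

and so $v'\ge c_0/4$. Hence (6.5) also holds with $a-L$ in place of $a$, provided that $a\ge2L$. By induction, $v'\ge c_0/4$ on $[0,\ell_2-L]$. Thus $v(0)\le-\frac{c_0}4(\frac\lambda4-L)<-4\eta\lambda$. This contradiction proves (6.4).

By Lemma 4.2, $v\le C$ wherever $\theta\le2$. Where $\theta>2$ the function $v$ increases, and $\theta\to0$ at infinity. So $v\le C$ everywhere. With (6.4) this gives $\int_{\ell-1}^\ell\theta\le C$ for $\ell\in[\lambda/4+1,\lambda/2]$. As $e^{-m\ell/2}\theta(\ell)$ is non-increasing, we conclude that

$$\theta+|v|\le C\quad\text{on }[\lambda/4+1,\lambda/2].\tag{6.6}$$

*Step 4. Counting.* Let $I$ be the set of integers $j$ such that $2^{-j}=r_0e^{-\ell/2}$ with $\ell$ in the interval of (6.6). It consists of at least $\lambda/10$ consecutive integers. Let $Q$ be a dyadic cube of side $2^{-j}$, $j\in I$, which meets $\Sigma$. By (6.6) and Lemma 4.2,

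$$\mu(Q)\le C2^{-jm},\qquad\operatorname{avg}_Q|y-j\log4|\le C_2.$$

The set $E_j=\{|y-j\log4|\le2C_2\}$ occupies at least half of $Q$. Hence $\mu(Q\cap E_j)\ge c2^{-jm}\ge c\mu(Q)$.

Let $U_j$ be the union of these cubes. The sets $U_j$ decrease with $j$, and the sets $E_j$ have bounded overlap. So, for $j\in I$,

$$\sum_{i\in I,\ i\ge j}\mu(U_i)\le C\sum_{i\ge j}\mu(U_j\cap E_i)\le C_3\,\mu(U_j).$$

The sum on the left therefore decreases by a factor of at most $1-1/C_3$ at each step. Since $\Sigma\subset U_j$ for all $j\in I$, we obtain $\mu(\Sigma)\le CK^2e^{-c\lambda}$. □

*Proof of Theorems 2.2 and 2.3* Let $y\in\mathcal D_p$, and let $y_\tau=\mathcal S_\tau y$, where $\mathcal S_\tau$ is the Neumann heat semigroup. Then $y_\tau\to y$ in $W^{2,p}$ as $\tau\to0$. By Jensen's inequality, $f(y_\tau)\le C_f\mathcal S_\tau e^y$, so $\mathcal A(y_\tau)\to\mathcal A(y)$ in $L^p$. By Fatou's lemma, it suffices to treat the case where $y\in C(\overline\Omega)$ and $g$ is bounded. We now write $d\mu=f(y)\,dx$ on $\Omega$.

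Let $\gamma=\min\{\eta,\gamma_1\}/2$ and $z=(\gamma y-w_-)_+$. Where $z>0$ and $j<y\le j+1$ for an integer $j\ge1$, we have $w\ge-\eta j$. Summing (6.2) over $\lambda=j$ gives

$$\int e^z\,d\mu\le CK^2.\tag{6.7}$$

Integrating (1.1) and using $y\le f(y)/2+C$, we find $\mu(\Omega)\le C(1+\|g\|_*)$. Moreover, $\gamma y_+\le z+w_-$ and $z^s\le(4\log K)^s+C_sK^{-2}e^z$. Hence, for $s\ge1$,

$$\int y_+^s\,d\mu\le C\int w_-^s\,d\mu+C(1+\|g\|_*)\log^sK.\tag{6.8}$$

Take $s=1$. We have $\int w_-\,d\mu=(y-w,w_-)_{H^1}$ and $\|y\|^2_{H^1}=\int y\,d\mu+(w,y)_{H^1}$. It follows that

$$\|y\|_{H^1}^2\le C\big(\|y\|_{H^1}+\|g\|_*\big)\|g\|_*+C(1+\|g\|_*)\log K.$$

Since $\log K\le\log(2+\|g\|_2)+\|y\|_{H^1}$, Young's inequality gives (1.3). Thus $K\le C(1+\|g\|_2)$, and (6.7) gives (2.2).

For general $s$, let $r=N(s+1)/(N-2)$. Then

$$\frac1{p_s}+\frac sr=1,\qquad\frac1{p_s}-\frac2N=\frac1r.$$

Let $W$ solve $-\Delta W+W=g_-$ with the Neumann condition. Then $W\ge w_-$, $\|W\|_r+\|w\|_r\le C\|g\|_p$, and $(1-\Delta)W^s\le sW^{s-1}g_-$. As $y-w\ge0$,

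$$\int w_-^s\,d\mu\le\int(y-w)(1-\Delta)W^s\,dx\le C\big(\|y\|_r+\|g\|_p\big)\|g\|_p^s.\tag{6.9}$$

Testing (1.1) with $|y|^{s-1}y$ and using Sobolev's inequality, we get

$$\|y\|_r^{s+1}+\int|y|^{s-1}|\nabla y|^2\le C\int y_+^s\,d\mu+C\|g\|_p\|y\|_r^s.$$

Now (6.8), (6.9) and Young's inequality give (2.3). □

## 7 On the sharpness of the estimates

The examples concentrate along $(N-2)$-spheres. They are modelled on the bubbling solutions of Wei, Ye and Zhou [17], but we need only approximate solutions.

We use functions of $\xi=(|(x_1,\dots,x_{N-1})|,x_N)$ near $\xi_0=(2,0)$. With $a=\xi_1^m$,

$$\Delta_xy=\Delta_\xi y+\frac m{\xi_1}\partial_1y=a^{-1/2}\Delta_\xi(a^{1/2}y)+O(|y|).\tag{7.1}$$

The function $U(z)=-2\log(1+|z|^2)$ solves $-\Delta U=8e^U$ in $\mathbb R^2$.

**Lemma 7.1** *For large $\Lambda$ and any $c_\infty\in[-\Lambda,0]$, there is a smooth function $Y$ on $\mathbb R^N$, equal to $c_\infty$ outside $B_4$, such that*

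$$|Y|+|\Delta Y+e^Y|\le C\Lambda,\qquad\int_{\{Y>c\Lambda\}}e^Y\ge c\Lambda,\qquad\int|\nabla Y|^2\ge c\Lambda^2.$$

*Proof* Let $d=\Lambda^{-1/2}$. Take a background function $h\le0$, with $\|h\|_{C^2}\le C\Lambda$, which equals $\log(8/d^2)-\Lambda/a$ for $|\xi-\xi_0|\le1$ and equals $c_\infty$ for $|\xi-\xi_0|\ge3/2$. Choose at least $c\Lambda$ points in the disc $|\xi-\xi_0|\le1/2$, at mutual distances at least $5d$. We modify $h$ near each such point $\xi_*$.

Put $\Lambda_*=\Lambda/a(\xi_*)$, $\delta=de^{-\Lambda_*/2}$, $\zeta=\xi-\xi_*$ and $z=\zeta/\delta$. Write

$$\beta=(a(\xi_*)/a)^{1/2}=1+k\zeta_1+O(|\zeta|^2).$$

Let $Z$ be a smooth solution of

$$\Delta Z+8e^UZ=8e^Uz_1(1-U)$$

of the form $Z_1(|z|)z_1/|z|$. Variation of constants, based on the homogeneous solution $r/(1+r^2)$, gives one with $|Z|\le C|z|$ and $|\nabla Z|\le C$. Define

$$Y_*=\log(8/\delta^2)+\beta U(z)+k\delta Z(z).$$

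By (7.1), for $|\zeta|\le2d$,

$$-\Delta_xY_*=8\delta^{-2}e^U\big(1+k\delta(z_1U+Z)\big)+O(\Lambda).$$

For $|\zeta|\le\delta^{1/4}$, Taylor's formula shows that the first term on the right differs from $e^{Y_*}$ by at most $C|z|^2e^U(1+|U|)^2\le C$. For $\delta^{1/4}\le|\zeta|\le2d$, both are bounded, because $\delta^{-2}e^U\le\delta$ and $|(\beta-1)U|\le C\sqrt\Lambda$. Hence $|\Delta Y_*+e^{Y_*}|\le C\Lambda$.

In the annulus $d\le|\zeta|\le2d$,

$$Y_*-h=\Lambda_*(1-\beta)^2-2\beta\log\frac{\delta^2+|\zeta|^2}{d^2}+k\delta Z.$$

This is $O(1)$, with gradient $O(1/d)$. So joining $Y_*$ to $h$ by a cut-off in the annulus produces an error $O(d^{-2})=O(\Lambda)$.

On each set $|\zeta|\le\delta$ we have $Y>c\Lambda$, and the integral of $e^Y$ over it is at least $c$. The gradient bound comes from $h$ in the region $3/4<|\xi-\xi_0|<1$. □

*Proof of Theorem 2.4* Let $B_{4r}(x_0)\subset\Omega$, with $r<1$ and $2\log r\ge-\Lambda$. Take $c_\infty=2\log r$ in Lemma 7.1, and set $y(x)=Y((x-x_0)/r)-2\log r$. Then $y\in C_0^\infty(\Omega)$ and

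$$\|g\|_p\le C(1+\Lambda r^{N/p-2}),\qquad\int y_+^se^y\ge c\Lambda^{s+1}r^m,\qquad\int|\nabla y|^2\ge c\Lambda^2r^m.$$

Taking $\Lambda=r^{2-N/p}$ and $r\to0$ proves (a). Fixing $r$ and letting $\Lambda\to\infty$ proves (b).

For (c), let $\zeta=\xi-\xi_0$ and

$$Y_r=\chi(\zeta)\log\frac8{(r^2+|\zeta|^2)^2},$$

where $\chi$ is a cut-off supported in the unit disc and equal to $1$ near the origin. Choose about $r^{-m}$ points $x_i$ on a lattice of spacing comparable with $r^{m/N}$, in a fixed ball compactly contained in $\Omega$. Put $y(x)=\sum_iY_r((x-x_i)/r)$. Then $\int|\nabla y|^2\ge c\log(1/r)$.

By the first equality in (7.1), $g=-1+\sum_ig_i$, where $g_i$ is supported in $B_{4r}(x_i)$ and $|g_i|\le Cr^{-2}(r+|\zeta|)^{-1}$ in the rescaled coordinates. Consequently

$$\|g\|_2\le Cr^{-3},\qquad\|g_i\|_1+\|g_i\|^2_{2N/(N+2)}\le Cr^m.$$

Estimating the Newtonian energy of $\sum_i|g_i|$, with Sobolev's inequality for the diagonal terms, we get

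$$\|g\|_*^2\le C+C\sum_ir^m+C\sum_{i\ne j}r^{2m}|x_i-x_j|^{-m}\le C.\qquad\square$$

## 8 Conclusion

As in [2], a *weak solution* is a function $y\in H^1(\Omega)$ with $f(y)\in L^1(\Omega)$ which satisfies the integral identity of (1.1)-(1.2) for all test functions in $C^\infty(\overline\Omega)$. Under hypothesis (2.1), our estimates justify the fictitious control scheme of [2] in the case $g\in L^2$ left open there.

**Theorem 8.1** *Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded $C^3$ domain, and let $f\in C(\mathbb R)$ satisfy (2.1).*

(a) *If $y_k\in\mathcal D_2$ and $\mathcal A(y_k)\rightharpoonup g^*$ in $L^2(\Omega)$, then a subsequence converges strongly in $H^1(\Omega)$ to a weak solution $y^*$ with source $g^*$, and $f(y_k)\to f(y^*)$ in $L^1(\Omega)$ along it.*

(b) *For every $g\in L^2(\Omega)$ and $\varepsilon>0$, the functional*

$$J_\varepsilon(y)=\frac\varepsilon2\|\Delta y\|_2^2+\frac12\|g-\mathcal A(y)\|_2^2$$

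*has a minimizer $y_\varepsilon\in\mathcal D_2$. Every sequence of minimizers with $\varepsilon\to0$ has a subsequence converging strongly in $H^1(\Omega)$ to a weak solution whose source $g^*$ satisfies*

$$\|g-g^*\|_2\le\inf_{y\in\mathcal D_2}\|g-\mathcal A(y)\|_2.$$

*Proof* (a) By Theorem 2.2, a subsequence converges to some $y^*$ weakly in $H^1$, strongly in $L^2$ and almost everywhere. Theorem 2.3, with $p=2$ and $s=1+4/N$, shows that $f(y_k)$ and $y_kf(y_k)$ are equi-integrable. Both therefore converge in $L^1$, and $y^*$ is a weak solution. Testing its equation with truncations of $y^*$ gives

$$\|y^*\|_{H^1}^2=\int_\Omega y^*\big(f(y^*)+g^*\big)\,dx=\lim_k\|y_k\|^2_{H^1}.$$

Hence the convergence is strong.

(b) Along a minimizing sequence, $\mathcal A(y)$ and $\Delta y$ are bounded in $L^2$. By Theorem 2.2, $y$ is bounded in $H^2$, and then $f(y)$ is bounded in $L^2$. Weak lower semicontinuity gives a minimizer. Comparison with an arbitrary $y\in\mathcal D_2$ yields

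$$\limsup_{\varepsilon\to0}\|g-\mathcal A(y_\varepsilon)\|_2\le\|g-\mathcal A(y)\|_2.$$

It remains to apply (a). □

Theorem 2.4(a) shows that no exponent $p<2$ gives an $H^1$ bound in all dimensions. For a fixed $N$, the infimum of the admissible exponents lies in $[2N/(N+2),2]$, and we have not determined it. We have also not treated non-linearities of faster growth than (2.1), or Dirichlet conditions in domains that are not star-shaped.

## References

1. Casas, E, Kavian, O, Puel, JP: Optimal control of an ill-posed elliptic semilinear equation with an exponential non linearity. ESAIM Control Optim. Calc. Var. **3**, 361-380 (1998)
2. Kogut, PI, Manzo, R, Putchenko, AO: On approximate solutions to the Neumann elliptic boundary value problem with non-linearity of exponential type. Bound. Value Probl. (2016)
3. Brezis, H, Gallouët, T: Nonlinear Schrödinger evolution equations. Nonlinear Anal. **4**, 677-681 (1980)
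4. Brezis, H, Merle, F: Uniform estimates and blow-up behavior for solutions of $-\Delta u=V(x)e^u$ in two dimensions. Commun. Partial Differ. Equ. **16**, 1223-1253 (1991)
5. Cabré, X, Figalli, A, Ros-Oton, X, Serra, J: Stable solutions to semilinear elliptic equations are smooth up to dimension 9. Acta Math. **224**, 187-252 (2020)
6. Le, P: Boundary regularity without convexity and finite Morse index bounds. arXiv:2612.47311
7. Da Lio, F: Partial regularity for stationary solutions to Liouville-type equation in dimension 3. Commun. Partial Differ. Equ. **33**, 1890-1910 (2008)
8. Da Lio, F, Hyder, A: Blow-up analysis of stationary solutions to a Liouville-type equation in 3-D. Commun. Contemp. Math. (2025). arXiv:2303.04464
9. Fu, H, Wang, K, Wang, W, Wu, K: Small-energy regularity for stationary weak solutions of the Liouville equation. arXiv:2609.26026
10. Bartolucci, D, Leoni, F, Orsina, L: Uniform estimates and blow-up analysis for the Emden exponential equation in any dimension. Commun. Contemp. Math. **9** (2007)
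11. Huisken, G: Asymptotic behavior for singularities of the mean curvature flow. J. Differ. Geom. **31**, 285-299 (1990)
12. Morse, AP: Perfect blankets. Trans. Am. Math. Soc. **61**, 418-442 (1947)
13. Stein, EM: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
14. White, B: Controlling area blow-up in minimal or bounded mean curvature varieties. J. Differ. Geom. **102**, 501-535 (2016)
15. De Philippis, G, Gasparetto, C, Schulze, F: A short proof of Allard's and Brakke's regularity theorems. Int. Math. Res. Not. (2024)
16. Hedberg, LI: On certain convolution inequalities. Proc. Am. Math. Soc. **36**, 505-510 (1972)
17. Wei, J, Ye, D, Zhou, F: Bubbling solutions for an anisotropic Emden–Fowler equation. Calc. Var. Partial Differ. Equ. **28**, 217-247 (2007)
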